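# Genetic dynamics make kinetic based optimization exponentially faster on ill-conditioned problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albi, Ferrarese and Totzeck added leaders, followers and survival of the fittest to kinetic based optimization (KBO), and observed that the resulting method (GKBO) is cheaper. We prove that the gain can be exponential. For a suitable choice of parameters and transition rates, the finite GKBO particle system minimizes every convex function at a linear rate that depends only on the dimension $d$. It reaches relative accuracy $\varepsilon$ with $\mathrm{poly}(d)\log^2(1/\varepsilon)$ evaluations. This is a guarantee of the type known for the ellipsoid method, although the agents store no matrix, draw no Gaussian noise and use only ranks. The result extends to a class of non-convex functions and to small perturbations with arbitrarily many local minima. In contrast, for every choice of its parameters, KBO needs $\kappa^{1/27}$ evaluations on some planar norm of aspect ratio $\kappa$. On the same problem GKBO needs $O(\log^2\kappa)$.

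**Key words.** Kinetic based optimization; Genetic algorithms; Rank-based selection; Affine invariance; Complexity.

## 1 Introduction

Consensus-based optimization (CBO) [25, 9] and kinetic based optimization [2] minimize a function $\mathcal E$ with a swarm of agents. In the basic form, an agent in position $x$ moves to

$$x'=x+\nu(\hat x-x)+\sigma D(x)\xi .\tag{1.1}$$

Here $\xi$ is a standard Gaussian vector, and $D(x)$ is either $|\hat x-x|I$ or $\mathrm{diag}(\hat x-x)$. The point $\hat x$ is the mean of the swarm with weights $e^{-\alpha\mathcal E}$, or the best agent if $\alpha=\infty$.

Albi, Ferrarese and Totzeck [1] connected (1.1) with genetic algorithms. They split the swarm into leaders, which relax to $\hat x$, and followers, which move towards randomly chosen leaders. The labels change at random or according to rank. Their experiments, and those in [12], indicate that this lowers the cost. Their analysis concerns a mean-field equation with constant transition rates and well-prepared data, so it involves neither selection nor a comparison with KBO. It remained open whether the genetic dynamics can achieve anything that (1.1) cannot.

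Later work does not answer this question. Global convergence is known for CBO and several variants [14, 13, 8], and for genetic algorithms with Boltzmann selection [7]. These proofs rest on the Laplace principle or on an agent landing near the minimizer, and in general the resulting cost is exponential in $d$. Rank-based selection in kinetic models is listed as open in [6]. Bonandin, Riedl and Veneruso [4] mitigate the dependence on $d$ for objectives that separate along the coordinate axes. They ask for a method that aligns its exploration with the objective during the run.

Methods that handle ill-conditioning explicitly are well known. The ellipsoid method and its relatives minimize convex functions in polynomial time [23, 3], and Lee and Valiant [21] extended this to star-convex functions. Consensus-based sampling [10] and CMA-ES [18] draw Gaussian samples from a covariance matrix that they compute. Linear convergence of evolution strategies has been proved locally [15] and, at a rate independent of the conditioning, on quadratic functions [16]. Differential evolution [27] and ensemble samplers [17] use differences of agents in place of a matrix. We know of no polynomial bound on all convex functions for a genetic or swarm method of this last kind.

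We prove such a bound for GKBO and show that (1.1) admits none. The mechanism depends on having two species, and has three parts.

- Repeated binary interactions make the population Gaussian.
- Selection reshapes its covariance.
- The lag between followers and leaders acts as a momentum, so the mean moves much faster than the covariance.

As a result, the covariance ellipsoid loses volume at a steady rate while a fixed dilate of it keeps containing the minimizer.

Several ideas come from earlier work. The volume argument is that of the ellipsoid method, and the momentum is Polyak's heavy ball [26]. That recombination should preserve mean and covariance is a design principle of Kita and Yamamura [19]. The tree expansion goes back to McKean [22]. Our closed moment equations are of natural gradient type [24]. Derivatives of Gaussian measure under dilations are used for convex sets in [11, 20].

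The paper is organized as follows. Section 2 describes the method and states the results. Section 3 estimates the moments, and Section 4 derives their Gaussian closure. Section 5 proves convergence to the global minimum, and Section 6 proves the lower bound for KBO.

## 2 Genetic kinetic based optimization (GKBO)

There are $N$ followers $x_i^n$ and $N$ leaders $y_i^n$ in $\mathbb R^d$, with means $\bar x_n$ and $\bar y_n$. At time $n=0$ all agents are independent and uniform in $[-R,R]^d$.

### 2.1 Binary interaction between agents

Each follower draws a leader $J_i$, uniformly and independently. The post-interaction positions are

$$\tilde y_i=y_i+\nu_L(\bar y-y_i),\qquad \tilde x_i=x_i+\nu_F(\tilde y_{J_i}-x_i).\tag{2.1}$$

This is the interaction of [1] with time step one and $\sigma_F=0$. The estimate $\hat x$ is the leaders' mean $\hat x_L$ of [1, Section 6.2] with $\alpha=0$. As in [1, Algorithm 5.1], a follower sees the updated position of its leader. We call the $\tilde x_i$ *children*.

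### 2.2 Emergence of leaders and followers

Evaluate $\mathcal E$ at the $N$ children, and let $U$ be the set of indices of the worst $N/4$, with ties broken by index. Draw independently a uniform subset $S\subset U$ and a uniform subset $S'\subset\{1,\dots,N\}$, both of size $pN$. The children in $S$ remain followers, the leaders in $S'$ remain leaders, and all other agents change label.

In terms of arrays, we put $y_i^{n+1}=\tilde x_i$ and $x_i^{n+1}=\tilde y_i$. We then exchange the entries $(y_i^{n+1})_{i\in S}$ with the entries $(x_j^{n+1})_{j\in S'}$.

The transition probabilities are thus $\pi_{L\to F}=1-p$, and $\pi_{F\to L}=1-4p$ for unfit children and $1$ for the others. This is a version of the mixed strategy of [1], with ranks taken among the followers and with the sizes of both species fixed.

Given integers $P$ and $k$, we set

$$p=P^{-k},\quad \eta=P^{-8},\quad \beta=1-\eta,\quad \iota=P^{-3},\quad c_0=p(1-\beta^2),$$

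$$\theta=\Big(\frac{1+c_0(1+\iota)}{\beta^2+(1+\beta)^2+c_0}\Big)^{1/2},\qquad \nu_F=1+\beta,\qquad \nu_L=1-\theta,\tag{2.2}$$

and take $N$ to be a multiple of $4P^k$. Thus $\nu_F\approx2$ and $\nu_L\approx 0.55$.

### 2.3 Main results

Let $\mathcal E$ be measurable. We assume that there are a continuous $f:\mathbb R^d\to[0,\infty)$, a point $x^*$ with $f(x^*)=0$, and numbers $\Lambda\ge1$ and $\omega,\delta\ge0$ such that, for all $x,y$ and $t\in[0,1]$:

- **(H1)** $f(x^*+t(x-x^*))\le tf(x)$.
- **(H2)** $f\big((1-t)x+t(x^*+(y-x^*)/\Lambda)\big)\le\max\{f(x),f(y)\}$.
- **(H3)** If $f(y)>(1+\omega)\max\{f(x),\delta\}$, then $\mathcal E(y)>\mathcal E(x)$.

**Remark 1.** These assumptions are invariant under affine changes of variables and strictly increasing transformations of $\mathcal E$. They cover the following cases.

- Every convex $\mathcal E$ with a minimizer satisfies them, with $f=\mathcal E-\min\mathcal E$, $\Lambda=1$ and $\omega=\delta=0$.
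- Every $\Lambda$-Lipschitz $f\ge|x-x^*|$ that satisfies (H1) also satisfies (H2), convex or not. Indeed, the left side of (H2) is at most $(1-t)f(x)+t|y-x^*|$.
- (H3) holds if $|\mathcal E-f|\le\frac\omega3\max\{f,\delta\}$ and $\omega\le1$. So $\mathcal E$ may have infinitely many local minima.

Let $x^n_{\rm best}$ minimize $\mathcal E$ among the children of the first $n$ steps, and put $F=\max_{|x-x^*|\le R}f(x)$.

**Theorem 1.** *There are absolute constants $k$ and $P_0$ with the following property. Let $P\ge\max\{P_0,d,\Lambda,|x^*|/R\}$ and $\Gamma=P^{5k+6}$, and assume (H1)–(H3) with $\omega\le P^{-50}$. Then, for every $T\ge 1$, with probability at least $1-\Gamma T/N$,*

$$f(x^n_{\rm best})\le2\max\{\delta,\;e^{-n/\Gamma}F\}\qquad\text{for all }\Gamma\le n\le T .$$

In particular, let $\delta=0$ and $\varepsilon\le1/2$. Then accuracy $\varepsilon F$ is reached with probability $0.99$ after $O(\Gamma\log(1/\varepsilon))$ steps and $O(\Gamma^3\log^2(1/\varepsilon))$ evaluations. No smoothness or condition number enters, and the minimizer may lie outside the initial box.

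For the comparison with KBO, let $d=2$, $R=1$, $e_{1,2}=(1,\pm1)/\sqrt2$ and

$$f_\kappa(x)=\max\{|\langle x-x^*,e_1\rangle|,\ \kappa|\langle x-x^*,e_2\rangle|\}.$$

**Theorem 2.** *Let $\kappa$ be larger than an absolute constant, and let $N(T+1)\le\kappa^{1/27}$. Consider (1.1) with $N$ agents, initially independent and uniform in $[-1,1]^2$, and with independent noises. Fix any $\nu\in\mathbb R$, $\sigma\ge0$, $\alpha\in(0,\infty]$ and either diffusion matrix. Then there are $|x^*|\le\sqrt2$ and $\mu>0$ such that the following holds for $\mathcal E=\mu f_\kappa$. With probability at least $3/4$, we have $f_\kappa>1/10$ at all agents and at $\hat x$, at all times $n\le T$.*

By Theorem 1, GKBO with one fixed set of parameters $\nu_F,\nu_L,p$ reaches $f_\kappa\le1/10$ on all these problems with $O(\log^2\kappa)$ evaluations.

## 3 Evolution of the moment estimates

The algorithm commutes with affine maps, so we may take $R=\sqrt3$. The initial law then has covariance $I$.

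Constants in $O(\cdot)$ are absolute. We write $O^*(x)$ for a quantity bounded by $P^{C}x$, where $C$ is absolute and *does not depend on $k$*. We choose first $k$ and then $P_0$ large. Matrices carry the operator norm unless stated otherwise. Put

$$u=(1+\beta)\theta,\quad v=\beta\theta,\quad c=\frac{c_0}{1+v^2},\quad \tau=\frac{p(1+\beta)}{\eta},\quad s=\frac c{4\tau}=\frac{\eta^2}{4(1+v^2)} .$$

As $P\to\infty$, we have $u^2\to4/5$ and $v^2,\theta^2\to1/5$. By (2.2),

$$u^2+v^2=1+c_0(1+\iota-\theta^2).\tag{3.1}$$

Let $A_n$ and $B_n$ be the empirical covariances of the leaders and the followers. We define

$$w_n=\bar y_n-\bar x_n,\quad G_n=B_n-\theta^2A_n,\quad m_n=\bar y_n+\frac\beta\eta w_n,\quad \Sigma_n=\frac{A_n+\beta^2B_n}{1+v^2}.$$

The first two quantities relax, and the last two vary slowly.

If $\Sigma_n>0$, *frame $n$* is the coordinate system $z=\Sigma_n^{-1/2}(x-\bar y_n)$. We write $|\cdot|_n$ and $\|\cdot\|_n$ for the norms of vectors and covariances in this frame, and set

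$$W_{q,n}=\frac1N\sum_i\big(|y_i^n-\bar y_n|_n^q+2|x_i^n-\bar y_n|_n^q\big).$$

Let $\langle h\rangle_{\tilde x}$ be the average of $h$ over the children and $\langle h\rangle_{\tilde x,U}$ its average over those in $U$. Other averages are denoted likewise. Let $\mathcal F_n$ be the history before step $n$.

Step $n$ is called *typical* if $\Sigma_n>0$ and, in frame $n$, for each $h\in\{z,\,zz^\top,\,|z|^4\}$, the differences

$$\langle h\rangle_{\tilde x}-\mathbb E[\langle h\rangle_{\tilde x}\,|\,\mathcal F_n],\qquad \langle h\rangle_{\tilde x,S}-\langle h\rangle_{\tilde x,U},\qquad \langle h\rangle_{\tilde y,S'}-\langle h\rangle_{\tilde y}\tag{3.2}$$

have Euclidean (Frobenius) norm at most $p^2$. Let $\Omega_0$ be the event that the first and second empirical moments of both initial species are within $p^2$ of $0$ and $I$. Let $\Omega_n\subset\Omega_0$ be the event that, in addition, steps $0,\dots,n-1$ are typical.

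**Proposition 1.** *We have $\mathbb P(\Omega_n^c)\le(n+1)P^5/(p^5N)$. On $\Omega_n$, we have $\Sigma_n>0$ and*

$$|w_n|_n\le pP^9,\qquad\|G_n\|_n\le2^{-n}+pP,\qquad W_{4,n}\le P^3.\tag{3.3}$$

*On $\Omega_{n+1}$, in frame $n$, we have $\langle|z|^4\rangle_{\tilde x}\le P^3$ and*

$$m_{n+1}-m_n=-\tau\hat b+O^*(p^2),\qquad \Sigma_{n+1}-\Sigma_n=c\big((1+\iota)A_n-I-\hat H\big)+O^*(p^2).\tag{3.4}$$

*Here $\hat b=\langle z\rangle_{\tilde x,U}$ and $\hat H=\langle zz^\top\rangle_{\tilde x,U}-I$ are both $O(1)$.*

*Proof.* Chebyshev's inequality gives $\mathbb P(\Omega_0^c)=O(d^2/(p^4N))$. On $\Omega_0$ we have $I\le\Sigma_0\le2I$ and $W_{q,0}=O(d^{q/2})$ for $q=4,8$, and (3.3) holds. We proceed by induction, working in frame $n$ and dropping the index $n$.

In this frame $\|A\|,\|B\|=O(1)$, $\tilde y_i=\theta y_i$ and $\tilde x_i=uy_{J_i}-\beta x_i$. Hence

$$\mathbb E[\langle z\rangle_{\tilde x}|\mathcal F_n]=\beta w,\qquad \mathbb E[\langle zz^\top\rangle_{\tilde x}|\mathcal F_n]=u^2A+\beta^2(B+ww^\top).$$

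Suppose that the step is typical. Since $\hat b\hat b^\top\le\langle zz^\top\rangle_{\tilde x,U}\le4\langle zz^\top\rangle_{\tilde x}$, both $\hat b$ and $\hat H$ are $O(1)$. The exchange subtracts $p(\langle h\rangle_{\tilde x,S}-\langle h\rangle_{\tilde y,S'})$ from the average of $h$ over the new leaders, and adds it to the average over the new followers. As $w=O^*(p)$, we obtain

$$\bar y_{n+1}=\beta w-p\hat b+O(p^2),\qquad \bar x_{n+1}=p\hat b+O(p^2),$$

$$A_{n+1}=u^2A+\beta^2B-p(I+\hat H-\theta^2A)+O^*(p^2),$$

$$B_{n+1}=\theta^2A+p(I+\hat H-\theta^2A)+O^*(p^2).$$

Substituting into the definitions and using (3.1) gives (3.4), together with

$$w_{n+1}=\beta w+O(p),\qquad G_{n+1}=-v^2G+O(p).$$

In particular $\Sigma_{n+1}=I+O(p)$, so the change of frame distorts norms by a factor $1+O(p)$. Since $(1-\beta)P^9=P$ and $v^2<1/4$, the first two bounds in (3.3) persist.

Next let $q\in\{4,8\}$. For a uniform index $i$, the points $y_{J_i}$ and $x_i$ are independent, with first absolute moments $O(\sqrt d)$. The inequality $(a+b)^q\le a^q+b^q+2^q(a^{q-1}b+ab^{q-1})$ for $a,b\ge0$ gives

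$$\mathbb E[\langle|z|^q\rangle_{\tilde x}|\mathcal F_n]\le u^q\langle|z|^q\rangle_y+\langle|z|^q\rangle_x+O\big(\sqrt d\,W_{q,n}^{1-1/q}\big).$$

The average of $|y_i^{n+1}|^q+2|x_i^{n+1}|^q$ is at most

$$\widetilde W_q=\langle|z|^q\rangle_{\tilde x}+p\langle|z|^q\rangle_{\tilde x,S}+2\theta^q\langle|z|^q\rangle_y .$$

Since $u^q+2\theta^q\le0.73$, Young's inequality yields

$$\mathbb E[\widetilde W_q|\mathcal F_n]\le0.8\,W_{q,n}+O(d^{q/2}).$$

On a typical step the same bound holds for $\widetilde W_4$ itself, and the change of frame gives $W_{q,n+1}\le1.1\widetilde W_q+O(1)$. This proves both fourth moment bounds. It also shows that $\mathbb E[W_{8,n}1_{\Omega_n}]=O(d^4)$, uniformly in $n$.

Finally, each difference in (3.2) has conditional second moment $O((1+W_{8,n})/(pN))$. By Chebyshev's inequality, $\mathbb P(\Omega_n\setminus\Omega_{n+1})=O(d^4/(p^5N))$. $\square$

Let $g=\lceil4000\log P\rceil\le P/2$ and $n\ge P$. Then $2^{-(n-g)}\le p$. Proposition 1 shows that on $\Omega_{n+1}$, in frame $n-g$,

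$$\bar y_j,\ \bar x_j,\ m_j=O^*(p),\qquad \Sigma_j,\ A_j,\ \theta^{-2}B_j=I+O^*(p)\qquad(n-g\le j\le n).\tag{3.5}$$

Up to an orthogonal map, frames $n$ and $n-g$ therefore differ by $O^*(p)$. With all quantities, including $\hat b$ and $\hat H$, computed in frame $n-g$, we get $\langle|z|^4\rangle_{\tilde x}\le2P^3$ and

$$m_{n+1}-m_n=-\tau\hat b+O^*(p^2),\qquad\Sigma_{n+1}-\Sigma_n=c(\iota I-\hat H)+O^*(p^2).\tag{3.6}$$

From now on, step $n$ is always described in frame $n-g$.

## 4 Derivation of the Gaussian closure

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

### 4.1 The distribution of the children

**Proposition 2.** *Let $n\ge P$, and let $\varphi$ be an $\mathcal F_{n-g}$-measurable, $1$-Lipschitz function with $|\varphi|\le1$. Outside an event of probability $P/(p^2N)$, the children of step $n$ satisfy on $\Omega_{n+1}$*

$$\Big|\langle\varphi\rangle_{\tilde x}-\int\varphi\,d\gamma\Big|\le P^{-100}.$$

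*Proof.* We condition on $\mathcal F_{n-g}$ and assume that $\Omega_{n-g}$ holds.

*Removing selection.* Let $J_i^l$ be the choices made at step $n-g+l$. Define

$$Y_i^{-1}=(x_i^{n-g}-\bar x_{n-g})/\theta,\qquad Y^0_i=y_i^{n-g},\qquad Y_i^{l+1}=uY^l_{J_i^l}-vY_i^{l-1}.$$

Let $D_l$ be the larger of the averages over $i$ of

$$\min\{1,|y_i^{n-g+l}-Y_i^l|\}\qquad\text{and}\qquad\min\{1,|x_i^{n-g+l}-\theta Y_i^{l-1}|\}.$$

By (3.5), $D_0=O^*(p)$. Also by (3.5), the true interaction reads $\tilde x_i=uy_{J_i}-\beta x_i+O^*(p)$ and $\tilde y_i=\theta y_i+O^*(p)$.

Sampling the $J_i^l$ changes an average of numbers in $[0,1]$ by at most $p$, except with probability $1/(p^2N)$. The exchange affects only $pN$ entries of each array. Since $u,\beta,\theta\le1$, we get $D_{l+1}\le2D_l+O^*(p)$, and the same bound for the children. So, except with probability $(g+1)/(p^2N)$,

$$|\langle\varphi\rangle_{\tilde x}-\langle\varphi\rangle_{Y^{g+1}}|\le2^gO^*(p)\le P^{-101}.$$

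*Independent ancestors.* Take two independent uniform indices $i,i'$, and expand $Y_i^{g+1}$ and $Y^{g+1}_{i'}$ by the recursion down to levels $0$ and $-1$. This reveals at most $2^{g+2}$ indices, each of which labels exactly one leaf. As long as the revealed indices are distinct, each new one is uniform and independent of the previous ones.

Hence, except with probability $O(4^g/N)$, the pair can be coupled with two independent copies of a sum $Z=\sum X_\ell$. The summands $X_\ell$ are independent and centered. Each is a deterministic multiple of a uniform entry of $Y^0$ or $Y^{-1}$. It follows that

$$\mathbb E\big(\langle\varphi\rangle_{Y^{g+1}}-\mathbb E\varphi(Z)\big)^2=O(4^g/N).$$

For $k$ large, this difference is at most $P^{-101}$ except with probability $1/(p^2N)$.

*Central limit theorem.* The covariances of the tree sums obey the two-term recursion with coefficients $u^2$ and $v^2$. By (3.1) and (3.5), $\operatorname{Cov}Z=I+O^*(p)$. The sums of third absolute moments obey the recursion with coefficients $u^3$ and $v^3$. Since $u^3/0.9+v^3/0.81<1$, (3.3) gives

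$$\sum\mathbb E|X_\ell|^3=O(0.9^gP^3)=O(P^{-418}).$$

Convolve $\varphi$ with a Gaussian of standard deviation $P^{-102}$. This changes $\varphi$ by at most $P^{-102}\sqrt d$ and makes its third directional derivatives $O(P^{306})$. Now replace the $X_\ell$ one at a time by centered Gaussians with the same covariances. Taylor's formula gives $|\mathbb E\varphi(Z)-\int\varphi\,d\gamma|=O(P^{-101})$. Adding the three errors completes the proof. $\square$

### 4.2 The moments of the unfit children

The *kernel* $\ker K$ of a set $K$ consists of the points $y$ such that $[y,x]\subset K$ for all $x\in K$. It is convex. Let $\Phi$ be the standard normal distribution function and $t_0=\Phi^{-1}(3/4)$, so that $t_0>0.67$ and $\Phi'(t_0)>0.3$.

In frame $n-g$, let $a_*$ be the coordinate vector of $x^*$. Put $\vartheta_*=1-1/\Lambda$ and

$$f_n=\min\{t:\gamma(f\le t)\ge\tfrac34\},\qquad K=\{f\le f_n\},$$

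$$b=4\int_{K^c}z\,d\gamma,\qquad H=4\int_{K^c}(zz^\top-I)\,d\gamma.\tag{4.1}$$

**Proposition 3.** *There is an event $\Omega\subset\Omega_T$ of probability at least $1-\Gamma T/N$ on which the following hold, for every $P\le n<T$ with $|a_*|\le2P^{10}$.*

1. *The set $\ker K$ contains the open ball $B(\vartheta_*a_*,t_0/\Lambda)$.*
2. *Some child of step $n$ lies in $K$.*
3. *If $f_n>\delta$, then $\gamma(K)=3/4$ and $|\hat b-b|+\|\hat H-H\|=O(P^{-13})$.*

*Proof.* The convex hull of $K$ contains $B(0,t_0)$, since otherwise $K$ would lie in a half-space of measure less than $3/4$. By (H2), the convex set $\ker K$ contains $a_*+(K-a_*)/\Lambda$. This proves the first claim. The same argument applies to $K'=\{f\le(1+\omega)f_n\}$.

Write $K_\rho$ for the dilate of $K$ by the factor $\rho$ about $\vartheta_*a_*$, and let $\zeta=t_0/\Lambda$. The first claim gives

$$K_\rho+B(0,(1-\rho)\zeta)\subset K\quad(0<\rho<1),\qquad K+B(0,(\rho-1)\zeta)\subset K_\rho\quad(\rho>1),\tag{4.2}$$

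and likewise for $K'$. By (H1), $K'\subset a_*+(1+\omega)(K-a_*)$. By Pinsker's inequality, a dilation with center $y$ and factor $\rho\in[\frac12,2]$ changes the Gaussian measure of any set by $O(|\rho-1|(|y|+\sqrt d))$. Therefore the functions

$$\chi_-=\min\{1,P^{50}\operatorname{dist}(\cdot,K^c)\},\qquad\chi_+=\big(1-P^{50}\operatorname{dist}(\cdot,K')\big)_+$$

satisfy

$$\chi_-\le1_K\le1_{K'}\le\chi_+,\qquad\int(\chi_+-\chi_-)\,d\gamma=O(P^{-39}).\tag{4.3}$$

Let $\Pi$ be the projection onto the closed ball of radius $P^9$ about $0$. Consider the functions $\chi_\pm$, $(1-\chi_-)\Pi_j$ and $(1-\chi_-)\Pi_j\Pi_l$, for $j,l\le d$. They are $\mathcal F_{n-g}$-measurable, and their suprema and Lipschitz constants are at most $2P^{68}$.

Let $\Omega$ be the part of $\Omega_T$ on which, for all $P\le n<T$, their averages over the children are within $2P^{-32}$ of their Gaussian integrals. Propositions 1 and 2 give the stated probability. On $\Omega$ we have $\langle\chi_-\rangle_{\tilde x}>0$, which is the second claim.

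Now let $f_n>\delta$. By (H1), each ray from $x^*$ meets $\{f=f_n\}$ at most once. This level set is therefore null, and $\gamma(K)=3/4$.

By (H3), every child in $K$ is strictly better than every child outside $K'$. So either $1_{i\notin U}\ge\chi_-(\tilde x_i)$ for all $i$, or $1_{i\notin U}\le\chi_+(\tilde x_i)$ for all $i$. Since $|U|=N/4$ and $\langle\chi_\pm\rangle_{\tilde x}=\frac34+O(P^{-32})$, in both cases

$$\frac1N\sum_i\big|1_{i\notin U}-\chi_-(\tilde x_i)\big|=O(P^{-32}).$$

The fourth moments of the children and of $\gamma$ are $O(P^3)$. Replacing $z$ by $\Pi(z)$ thus changes each entry of $\hat b,\hat H,b,H$ by $O(P^{-15})$. By the Cauchy–Schwarz inequality, replacing $1_{i\in U}$ and $1_{K^c}$ by $1-\chi_-$ then changes each entry by $O(P^{-14})$. The resulting entries agree up to $O(P^{-32})$ on $\Omega$. As $d\le P$, the third claim follows. $\square$

## 5 Convergence to the global minimum

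### 5.1 An inequality for star-shaped sets

Selection may shrink the population in the direction of the minimizer. The next inequality shows that it then also moves the mean towards the minimizer. The same inequality yields the loss of volume.

**Proposition 4.** *Let $K$ be closed with $\gamma(K)=3/4$, and define $b,H$ by (4.1). Let $|a|\le2P^{10}$, $\vartheta\in[0,1]$ and $\zeta\ge0$. If $\ker K$ contains $\vartheta a$ and $B(\vartheta a,\zeta)$, then*

$$\vartheta\,Q(a)\le\operatorname{tr}H-0.6\,\zeta+O(P^{-2}),\qquad\text{where } Q(a)=\langle a,b\rangle+2s\,a^\top Ha .$$

*Proof.* Let $K_\rho=\vartheta a+\rho(K-\vartheta a)$. For a polynomial $\psi$, a change of variables gives

$$\mathcal J(\psi):=\frac d{d\rho}\Big|_{\rho=1}\int_{K_\rho}\psi\,d\gamma=\int_K\Big[\langle z-\vartheta a,\nabla\psi\rangle+\big(d-\langle z-\vartheta a,z\rangle\big)\psi\Big]d\gamma .$$

The sets $K_\rho$ increase with $\rho$, so $\mathcal J(\psi)\ge0$ whenever $\psi\ge0$. The second inclusion in (4.2) and the Gaussian isoperimetric inequality [5] give $\gamma(K_\rho)\ge\Phi(t_0+(\rho-1)\zeta)$ for $\rho>1$. Hence $\mathcal J(1)\ge0.3\,\zeta$.

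Let $\ell=\langle a,z\rangle$. From the identity $1+2s\ell=\frac12+\frac12(1+2s\ell)^2-2s^2\ell^2$ we obtain

$$\mathcal J(1+2s\ell)\ge\tfrac12\mathcal J(1)-2s^2\mathcal J(\ell^2)\ge0.15\,\zeta-O\big(s^2|a|^2(|a|+\sqrt d)\big).$$

On the other hand,

$$\mathcal J(1+2s\ell)=\int_K\big[d-|z|^2+\vartheta\ell+2s\vartheta(\ell^2-|a|^2)\big]d\gamma+2s\int_K\ell\,(1+d-|z|^2)\,d\gamma .$$

Since $b=-4\int_Kz\,d\gamma$ and $H=-4\int_K(zz^\top-I)\,d\gamma$, the first integral equals $\frac14(\operatorname{tr}H-\vartheta Q(a))$. The second term is $O(s|a|\sqrt d)$. As $s\le P^{-16}$, both error terms are $O(P^{-2})$. $\square$

### 5.2 Proof of Theorem 1

We work on the event $\Omega$ of Proposition 3. Fix $n_1\in[\Gamma,T]$ and put

$$\varepsilon=e^{-n_1/\Gamma},\qquad L=\max\{\delta,\varepsilon F\},\qquad\mathcal B=\{\xi:|\xi-x^*|\le\varepsilon R/\Lambda\}.$$

It suffices to find a child with $f\le L$ in a step $n<n_1$, because (H3) then gives $f(x_{\rm best}^{n_1})\le(1+\omega)L$. Suppose that there is none.

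*The population stays within reach of $\mathcal B$.* Let $r_n(\xi)=|\xi-m_n|_n$. We claim that

$$r_n(\xi)\le P^{10}\qquad\text{for all }\xi\in\mathcal B\text{ and }P\le n\le n_1.\tag{5.1}$$

By (3.4), the first $P$ steps change $m$ and $\Sigma$ by $O^*(p)$. So $r_P\le4P$ on $\mathcal B$, and $\Sigma_P\le3I$ in the original coordinates.

Assume (5.1) at some time $n<n_1$. Let $a$ be the coordinate vector of $\xi\in\mathcal B$ in frame $n-g$. By (3.5), $|a|^2=r_n(\xi)^2+O^*(p)$, so $|a|\le2P^{10}$. This holds in particular for $a_*$, and Proposition 3 applies.

Some child lies in $K$, which forces $f_n>L\ge\delta$. By (H1), $f\le L$ within distance $\varepsilon R$ of $x^*$ in the original coordinates. By (H2), it follows that $\mathcal B\subset\ker K$.

Expanding $r_{n+1}^2$ with (3.5) and (3.6) gives

$$r_{n+1}^2-r_n^2=2\tau\langle a,\hat b\rangle+c\,a^\top\hat Ha-c\iota r_n^2+O^*(p^2).$$

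Using $c=4s\tau$ and the third claim of Proposition 3, we obtain

$$r_{n+1}(\xi)^2=(1-c\iota)\,r_n(\xi)^2+2\tau\big(Q(a)+O(P^{-3})\big).\tag{5.2}$$

Proposition 4 with $\vartheta=1$ and $\zeta=0$ gives $Q(a)\le\operatorname{tr}H+O(P^{-2})$. Moreover $|\operatorname{tr}H|\le4\sqrt{2d}$ and $\tau\le2cP^{16}$. The last term of (5.2) is therefore at most $O(cP^{16.5})\le c\iota P^{20}$. This proves (5.1) at time $n+1$.

*The volume decreases.* With the determinant taken in the original coordinates, define

$$\Psi_n=\log\det\Sigma_n+2s\vartheta_*\,r_n(x^*)^2 .$$

Increments of $\log\det\Sigma_n$ do not depend on the frame. By (3.6) and Proposition 3, for $P\le n<n_1$,

$$\log\det\Sigma_{n+1}-\log\det\Sigma_n=c\big(\iota d-\operatorname{tr}H+O(P^{-12})\big).$$

We add $2s\vartheta_*$ times the increment in (5.2) for $\xi=x^*$, and apply Proposition 4 with $\vartheta=\vartheta_*$ and $\zeta=t_0/\Lambda$. This gives

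$$\Psi_{n+1}-\Psi_n\le c\big(\iota d-\operatorname{tr}H+\vartheta_*Q(a_*)+O(P^{-3})\big)\le c\Big(-\frac{0.4}\Lambda+O(P^{-2})\Big)\le-\frac c{4P}.$$

Now $\Psi_P\le2P$ and $c\ge P^{-k-8}\ge P^3/\Gamma$. Hence

$$\log\det\Sigma_{n_1}\le\Psi_{n_1}\le2P-\frac{P^2}8\,\frac{n_1}\Gamma.\tag{5.3}$$

*Conclusion.* By (5.1), every unit vector $e$ satisfies $(\varepsilon R/\Lambda)\,|\Sigma_{n_1}^{-1/2}e|\le2P^{10}$. Thus $\Sigma_{n_1}\ge\varepsilon^2P^{-24}I$, and

$$\log\det\Sigma_{n_1}\ge-P\Big(\frac{2n_1}\Gamma+24\log P\Big).$$

Since $n_1\ge\Gamma$, this contradicts (5.3) for $P\ge P_0$. $\square$

## 6 Comparison with KBO

We prove Theorem 2 by showing that, under (1.1), no two agents ever line up with the valley of $f_\kappa$. Put $M=\kappa^{1/27}$ and $h=M^{-12}$. In this section, subscripts $1$ and $2$ denote coordinates along $e_1$ and $e_2$. We draw $x_1^*$ and $x_2^*$ independently and uniformly from $[-1,1]$.

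We first treat $\alpha=\infty$, with ties broken by index. The best agent then does not move. So $f_\kappa(\hat x^n)$ is non-increasing, and $\hat x^n$ and $\hat x^{n+1}$ are both positions of agents at time $n+1$.

**Proposition 5.** *Let $\mathcal A$ be the event that every difference $w$ of two agents at a common time $n\le T$ satisfies $\min\{|w_1|,|w_2|\}\ge h|w|$. Then $\mathbb P(\mathcal A^c)=O(1/M)$.*

*Proof.* At time $0$, both coordinates of a difference have bounded densities. Except with probability $O(1/M)$, they are therefore at least $M^{-3}$ in absolute value for all pairs. Also $|w|\le3$ at time $0$. The difference $w=x-y$ of two agents evolves by

$$w'=(1-\nu)w+\sigma\big(D(x)\xi-D(y)\xi'\big).$$

Suppose first that $\sigma\ge M^{-6}|1-\nu|$. Given the past, $w'$ is Gaussian with a covariance that is diagonal in the standard basis. So $w_1'$ and $w_2'$ have the same variance $\varsigma^2$, equal to half the trace, and

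$$\varsigma^2\ge\tfrac12\sigma^2\big(|x-\hat x|^2+|y-\hat x|^2\big)\ge\tfrac14\sigma^2|w|^2.$$

Hence the conditional mean of $|w'|^2$ is at most $6M^{12}\varsigma^2$. If $\varsigma=0$, then $w'=0$. Otherwise,

$$\mathbb P(|w'|>M^8\varsigma)\le6M^{-4},\qquad\mathbb P(|w'_j|<M^{-4}\varsigma)\le M^{-4}\quad(j=1,2).$$

A union bound over at most $M^2$ pairs and times proves the claim in this case.

Suppose now that $\sigma<M^{-6}|1-\nu|$, and divide all differences at time $n$ by $(1-\nu)^n$. In one step, a rescaled difference changes by at most $M^{-6}(|\xi|+|\xi'|)$ times the rescaled diameter of the swarm. Except with probability $2/M$, the sum of $|\xi|$ over all agents and steps is at most $M^2$. The total change is then at most $3(e^{M^{-4}}-1)\le6M^{-4}$, and the initial bounds imply $\mathcal A$. $\square$

*Proof of Theorem 2.* Run a reference swarm with the same initial data and noise on the objective $\kappa|x_2-x_2^*|$. It is independent of $x_1^*$. Let $\check x^n$ be its best agent, and let $n_0$ be the first time with

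$$\kappa|\check x^n_2-x_2^*|<|\check x_1^n|+1 .$$

For $n<n_0$, the two objectives agree at $\check x^n$ and are at least $1$ there. Since $f_\kappa$ dominates the reference objective everywhere, both swarms select the same best agent. So they coincide up to and including time $n_0$, and no agent has $f_\kappa\le1/10$ before time $n_0$.

Let $y=\check x^{\min\{n_0,T\}}$, which is independent of $x_1^*$. Suppose that $\mathcal A$ holds and $n_0\le T$. Since $|\check x_2^n-x_2^*|\le3$ for all $n$, consecutive best agents up to time $n_0$ are within distance $6/h$. Hence

$$f_\kappa(y)\le|y_1|+1\le9M/h.$$

All points of the chain $y,\hat x^{n_0},\dots,\hat x^T$ therefore satisfy $|x_2-x_2^*|\le9M/(h\kappa)$. Consecutive points of the chain are agents at a common time, so on $\mathcal A$ they are within distance $18M/(h^2\kappa)$. Thus

$$|\hat x^n-y|\le\frac{18M^2}{h^2\kappa}=\frac{18}M\qquad(n_0\le n\le T).$$

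An agent can then have $f_\kappa\le1/10$ only if $|y_1-x_1^*|\le1/10+18/M$. This event has probability at most $1/10+18/M$. For large $\kappa$ we conclude that, with probability at least $4/5$, the event $\mathcal A$ holds and all agents have $f_\kappa>1/10$ up to time $T$.

Now let $\alpha<\infty$. Given the initial data and the noise, the dynamics with $\alpha=\infty$ has finitely many possible trajectories as $x^*$ varies. Two points that differ in both coordinates have equal values of $f_\kappa$ only for a null set of $x^*$. Hence, almost surely on $\mathcal A$, the best position is unique at every step.

By induction on $n$, the agents and estimates for $\mathcal E=\mu f_\kappa$ then converge to those for $\alpha=\infty$ as $\mu\to\infty$. By Fatou's lemma, for large $\mu$ they all have $f_\kappa>1/10$ with probability at least $3/4$. In both cases the probability is an average over $x^*$, so some fixed $x^*$ has the required property. $\square$

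**Remark 2.** For $\alpha=\infty$ the scale $\mu$ is irrelevant. For finite $\alpha$ it depends on the parameters, so Theorem 2 does not cover a temperature tuned to the scale of the particular objective. Nor does it cover time-dependent parameters or the additional local-best term of [2].

## 7 Conclusion

The genetic dynamics change the complexity of kinetic based optimization. With two species, binary interactions and rank-based labels, the swarm adapts to the geometry of the objective and minimizes every convex function at polynomial cost, as well as the non-convex functions satisfying (H1)–(H3). The one-species dynamics (1.1) can be exponentially slower already in the plane.

The result is qualitative. Our proof needs $k$ of the order of a few thousand, and we have not tried to reduce it. The regime (2.2), with over-relaxed followers and no Gaussian noise, also differs from that of the experiments in [1]. The true dependence on $d$, and the corresponding question for objectives with deep local minima, remain open.

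## References

[1] G. Albi, F. Ferrarese, C. Totzeck. Kinetic-based optimization enhanced by genetic dynamics. *Math. Models Methods Appl. Sci.* 33:2905–2933, 2023.

[2] A. Benfenati, G. Borghi, L. Pareschi. Binary interaction methods for high dimensional global optimization and machine learning. *Appl. Math. Optim.* 86:9, 2022.

[3] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM* 51:540–556, 2004.

[4] S. Bonandin, K. Riedl, S. Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205, 2026.

[5] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30:207–216, 1975.

[6] G. Borghi. Chaos propagation in genetic algorithms: An optimal transport approach. arXiv:2601.14169, 2026.

[7] G. Borghi, L. Pareschi. Kinetic description and convergence analysis of genetic algorithms for global optimization. arXiv:2310.08562, 2023.

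[8] J. Byeon, S.-Y. Ha, J.-H. Won. Discrete consensus-based optimization. arXiv:2403.03430, 2024.

[9] J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse. An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.* 28:1037–1066, 2018.

[10] J. A. Carrillo, F. Hoffmann, A. M. Stuart, U. Vaes. Consensus-based sampling. *Stud. Appl. Math.* 148:1069–1140, 2022.

[11] A. De, S. Nadimpalli, R. A. Servedio. Convex influences. *Proc. ITCS*, 2022.

[12] F. Ferrarese, C. Totzeck. Localized KBO with genetic dynamics for multi-modal optimization. arXiv:2411.04840, 2024.

[13] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.

[14] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. arXiv:2103.15130, 2021.

[15] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

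[16] T. Glasmachers, O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.

[17] J. Goodman, J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* 5:65–80, 2010.

[18] N. Hansen, A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.* 9:159–195, 2001.

[19] H. Kita, M. Yamamura. A functional specialization hypothesis for designing genetic algorithms. *Proc. IEEE Conf. Systems, Man, and Cybernetics*, 1999.

[20] R. Latała, K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27:1922–1938, 1999.

[21] J. C. H. Lee, P. Valiant. Optimizing star-convex functions. *Proc. FOCS*, 2016. arXiv:1511.04466.

[22] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.* 21:343–367, 1966.

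[23] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[24] Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *J. Mach. Learn. Res.* 18, 2017.

[25] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27:183–204, 2017.

[26] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5):1–17, 1964.

[27] R. Storn, K. Price. Differential evolution: A simple and efficient heuristic for global optimization over continuous spaces. *J. Global Optim.* 11:341–359, 1997.
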